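# Optimality of Affine Policies for Distributionally Robust Regret Control Under Mean and Covariance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic control under worst-case expected regret, when the disturbance mean lies in a Euclidean ball and its covariance lies in a Schatten-norm ball. Al Taha and Bitar showed that the best *affine* policy solves a convex program. We prove that this policy is optimal among *all* causal policies whenever the radius of the mean ball is below an explicit threshold. It is also optimal whenever the spectral penalty in the program is attained at a simple eigenvalue. In every other case its worst-case regret is at most twice the optimal value, and a computable bound shows when the ratio is close to one. A scalar two-period example shows that exact optimality can fail. The main theorems hold for every compact convex set of covariances and for output feedback.

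## 1. Introduction

A controller designed from data must cope with errors in the estimated distribution of the disturbance. Distributionally robust regret optimal control does so by minimizing the largest expected excess cost, relative to a clairvoyant controller, over a set of plausible distributions. The criterion was introduced for Wasserstein balls by Al Taha et al. (2023), following work on norm-bounded disturbances (Sabag et al., 2021; Goel and Hassibi, 2023). Al Taha and Bitar (2025, Theorem 2) treat separate bounds on the mean and the covariance, and obtain the best affine policy from a regularized linear-quadratic problem. Their theorem leaves open whether a nonlinear policy can do better.

For worst-case expected *cost*, affine policies are known to be optimal in several models. These include stagewise ambiguity sets with an orthogonality condition across time (Taşkesen et al., 2025) and Wasserstein balls around an elliptical trajectory distribution (Nylöf et al., 2026). The proofs exhibit one worst-case distribution to which an affine policy is a best response. For ex-ante regret with i.i.d. disturbances, Fiechtner and Blanchet (2026) show that affine policies can be suboptimal, and that under suitable assumptions the gap vanishes as the horizon grows.

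These results do not cover the ambiguity set of Al Taha and Bitar. That set is generally not convex, because mixing distributions with different means increases the covariance. Moreover, once the mean is uncertain and the regret is positive, the optimal affine policy is not a best response to any of its worst-case distributions. The problem instead resembles the estimation of a bounded normal mean, where linear rules are typically only approximately minimax (Donoho et al., 1990; Juditsky and Nemirovski, 2018).

**Main Contributions:** We remove the restriction to affine policies from the theorem of Al Taha and Bitar under explicit conditions. Let $r_1$ be the squared radius of the mean ball, and let $r_2$ be the radius of a nuclear-norm or spectral-norm ball around the nominal covariance $\widehat\Sigma$. Their controller is optimal among all causal policies if

$$r_1\le \frac{2}{\pi-2}\big(\lambda_{\min}(\widehat\Sigma)+r_2\big),$$

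whatever the plant, the cost, and the horizon. We give a similar threshold for the other Schatten norms, and a rank condition that does not involve the radii. The proofs construct least favorable *mixtures* of non-Gaussian distributions.

Without any condition, we show that the affine restriction costs at most a factor of two. We also show that it can cost a strictly positive amount, so some condition is needed for exact optimality.

**Paper Organization:** Sec. 2 states the problem and recalls its affine solution. Sec. 3 gives the conditions for exact optimality, Sec. 4 the general bounds, and Sec. 5 the counterexample. Sec. 6 concludes. The proofs are in App. A.

**Notation and Terminology:** We write $\mathbb S^n_+$ for the positive semidefinite $n\times n$ matrices, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. Thus $\|\cdot\|_\infty$ is the spectral norm. The exponent $q$ satisfies $1/p+1/q=1$.

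## 2. Problem Formulation

The system is $x_{t+1}=A_tx_t+B_tu_t+w_t$ for $t=0,\dots,T-1$. Stack the inputs as $u\in\mathbb R^m$ and the disturbances as $w=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^n$. The state trajectory then has the form $x=Fu+Gw$. The cost is $J(u,w)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$.

Define matrices $H_t$ by $H_tw=(x_0,w_0,\dots,w_{t-1})$. A *causal policy* is a map

$$\phi(w)=\big(\phi_0(H_0w),\dots,\phi_{T-1}(H_{T-1}w)\big)$$

with Borel components $\phi_t$. Let $\Phi$ be the set of causal policies, and let $\mathcal L$ be the space of matrices $K$ for which $w\mapsto Kw$ is causal.

### 2.1. Regret and Ambiguity Set

Put $D=R+F^\top QF$ and $K^o=-D^{-1}F^\top QG$. Completing the square gives the regret

$$\mathcal R(u,w):=J(u,w)-\min_{u'}J(u',w)=(u-K^ow)^\top D(u-K^ow).$$

Given $\widehat\mu\in\mathbb R^n$, $r_1\ge0$, and a nonempty compact convex set $\mathcal S\subset\mathbb S^n_+$, the ambiguity set is

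$$\mathcal P=\big\{P:\ \|\mathbb E_P[w]-\widehat\mu\|^2\le r_1,\ \operatorname{cov}_P(w)\in\mathcal S\big\}.$$

The case studied by Al Taha and Bitar (2025) is

$$\mathcal S=\{\Sigma\in\mathbb S^n_+:\ \|\Sigma-\widehat\Sigma\|_p\le r_2\},\qquad \widehat\Sigma\in\mathbb S^n_+. \tag{1}$$

We consider the problem

$$V:=\inf_{\phi\in\Phi}\ \sup_{P\in\mathcal P}\ \mathbb E_P[\mathcal R(\phi(w),w)], \tag{2}$$

and write $V_{\rm aff}\ge V$ for its value over affine causal policies.

**Remark 1 (Output feedback and randomization).** The only property of the $H_t$ used in Secs. 2–4 is $\ker H_{t+1}\subseteq\ker H_t$. Noisy output feedback is therefore covered. One appends the measurement noise to $w$ and lets $H_tw$ be the history of purified outputs, which generates the same causal policies as the history of measured outputs (Hadjiyiannis et al., 2011, Proposition II.1). Our lower bounds on $V$ come from averaging the regret under fixed mixtures. They thus also hold for policies that use an independent random seed.

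### 2.2. The Affine Problem and Its Dual

Let $C(K)=(K-K^o)^\top D(K-K^o)$ and

$$f(K)=r_1\|C(K)\|_\infty+\max_{\Sigma\in\mathcal S}\operatorname{Tr}(\Sigma C(K)).$$

For the set (1), the second term equals $\operatorname{Tr}(\widehat\Sigma C(K))+r_2\|C(K)\|_q$. In that case, Theorem 2 of Al Taha and Bitar (2025) states that an optimal affine policy, with value $V_{\rm aff}=f(K^\star)$, is

$$\phi^\star(w)=K^\star(w-\widehat\mu)+K^o\widehat\mu,\qquad K^\star\in\operatorname*{argmin}_{K\in\mathcal L}f(K). \tag{3}$$

The same holds in our setting. Replacing $\phi$ by $\phi(\cdot+\widehat\mu)-K^o\widehat\mu$ reduces the problem to $\widehat\mu=0$, **which we assume from now on**. Under mean $\mu$ and covariance $\Sigma$, the policy $Kw+v$ has expected regret $\|D^{1/2}((K-K^o)\mu+v)\|^2+\operatorname{Tr}(\Sigma C(K))$. Averaging over $\pm\mu$ shows that $v=0$ is optimal, which gives (3). The minimum is attained because $\sqrt f$ is a seminorm of $K-K^o$.

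As in Sec. 4 of their paper, Sion's minimax theorem (Sion, 1958) gives

$$V_{\rm aff}=\max\Big\{\min_{K\in\mathcal L}\operatorname{Tr}\big((\Lambda_1+\Lambda_2)C(K)\big):\ \Lambda_1\succeq0,\ \operatorname{Tr}\Lambda_1\le r_1,\ \Lambda_2\in\mathcal S\Big\}. \tag{4}$$

We call a maximizer $(\Lambda_1,\Lambda_2)$ a *dual solution*. Every dual solution forms a saddle point with every $K^\star$. If $V_{\rm aff}=0$, then $\phi^\star$ trivially solves (2), so we assume $V_{\rm aff}>0$. Write

$$C=C(K^\star),\qquad \Gamma=\Lambda_1+\Lambda_2,\qquad M=D(K^\star-K^o),$$

and let $M_t$ be the block row of $M$ for period $t$. Optimality in $K$ and in $\Lambda_1$ gives, respectively,

$$\operatorname{Tr}(C\Gamma)=V_{\rm aff},\qquad M_t\Gamma H_t^\top=0\ \text{ for all }t, \tag{5}$$

$$\operatorname{Tr}\Lambda_1=r_1,\qquad C\Lambda_1=\|C\|_\infty\Lambda_1. \tag{6}$$

## 3. Exact Optimality

This section gives a general lower bound on $V$, and then two cases in which the bound equals $V_{\rm aff}$.

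### 3.1. Lower Bounds from Mixtures

Suppose that $r_1>0$. Every worst-case distribution for $\phi^\star$ then has a mean $\mu$ with $(K^\star-K^o)\mu\ne0$. Subtracting this vector from $\phi^\star$ lowers the regret under that distribution. A proof of optimality must therefore hide the mean from the controller by drawing it at random. The following lemma is a causal version of the covariance inequality behind Bayesian Cramér–Rao bounds (Bobrovsky et al., 1987).

**Lemma 1.** Let $\mu,w,\zeta$ be square-integrable random vectors in $\mathbb R^n$ such that the conditional law of $w$ given $\mu$ belongs to $\mathcal P$ almost surely. Suppose that

$$\mathbb E[\zeta w^\top]=\Gamma\qquad\text{and}\qquad \mathbb E[M_t\zeta\mid H_tw]=0\ \text{ for all }t. \tag{7}$$

Then $V_{\rm aff}^2\le V\,\mathbb E[\zeta^\top C\zeta]$. In particular, if (7) holds with $\zeta=w$, then $V=V_{\rm aff}$.

### 3.2. Optimality Among All Causal Policies

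**Theorem 2.** The affine policy (3) is an optimal solution of problem (2) if some dual solution satisfies either of the following conditions:

1. $\Lambda_2\succeq(\pi/2-1)\Lambda_1$;
2. $\operatorname{rank}\Lambda_1\le1$.

By (6), the second condition holds whenever the largest eigenvalue of $C(K^\star)$ is simple.

Under the first condition, we split $\mathcal N(0,\Gamma)$ into finitely many members of $\mathcal P$ by conditioning on signs. This Gaussian need not belong to $\mathcal P$ itself. Under the second condition, we use two members of $\mathcal P$ whose average has martingale innovations. When $r_1=0$, the first construction reduces to the classical argument with a single Gaussian.

For Schatten balls, the first condition can be checked from the ambiguity set alone.

**Corollary 3.** Let $\mathcal S$ be given by (1). Put $c_1=c_\infty=1$, and $c_p=m^{-1/p}$ for $1<p<\infty$. The policy (3) is optimal among all causal policies if

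$$r_1\le\frac{2}{\pi-2}\big(\lambda_{\min}(\widehat\Sigma)+c_pr_2\big). \tag{8}$$

Suppose that the radii are calibrated from $N$ sample trajectories at the usual rates, so that $r_1$ has order $1/N$ and $r_2$ has order $1/\sqrt N$. Then (8) holds for all large $N$, even if $\widehat\Sigma$ is singular.

## 4. Suboptimality Bounds

We next allow arbitrary radii and ranks. Define

$$\omega=\frac{r_1\|C\|_\infty}{V_{\rm aff}},\qquad \varrho=\frac{\|\Lambda_1\|_\infty\|C\|_\infty}{V_{\rm aff}},\qquad\text{so that } 0\le\varrho\le\omega\le1.$$

Here $\omega$ is the share of the affine value due to mean uncertainty. The number $\varrho$ is the share due to the leading eigendirection of $\Lambda_1$.

**Theorem 4.** For every dual solution,

$$V\ \le\ V_{\rm aff}\ \le\ \min\Big\{\frac{3+\omega}{2},\ 1+\sqrt{8\varrho}\Big\}\,V\ \le\ 2V.$$

Both $\omega$ and $\varrho$ can be read off a primal-dual solution of (4). A nonlinear policy can thus give a substantial improvement only if a single direction of the mean accounts for a substantial part of the regret.

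The proof uses Gaussian noise and a prior on the mean with mass both inside the ball and on its boundary. Gaussian priors built from a dual solution were used by Juditsky and Nemirovski (2018). Information inequalities that allow priors not vanishing at the boundary appear in Bobrovsky et al. (1987) and Young (2026).

## 5. A Counterexample

Consider the scalar system and cost

$$x_{t+1}=u_t+w_t,\qquad T=2,\qquad Q=I,\qquad R=I.$$

Let $v=(-1,\,5,\,9\sqrt2)$, and use the set (1) with

$$\widehat\mu=0,\qquad r_1=52,\qquad \widehat\Sigma=vv^\top+\varepsilon I,\qquad 0\le r_2\le\varepsilon.$$

**Theorem 5.** There is $\varepsilon_0>0$ such that $V<96\le V_{\rm aff}$ for all $\varepsilon\in[0,\varepsilon_0]$ and all $p\in[1,\infty]$.

Since $m=2$, every dual solution here has $\operatorname{rank}\Lambda_1\le2$ by (6). The rank bound in Theorem 2 therefore cannot be raised. Taking $r_2=0<\varepsilon$ shows that $\pi/2-1$ cannot be replaced by an arbitrarily small positive constant.

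Fiechtner and Blanchet (2026) use the same dynamics in a counterexample for i.i.d. disturbances. Here the nonlinear policy must also withstand arbitrary dependence across time.

## 6. Conclusion

The convex program of Al Taha and Bitar solves the unrestricted causal control problem below an explicit mean radius, and whenever its spectral penalty is attained at a simple eigenvalue. It is always within a factor of two of optimal, but it is not always exact. The rank bound is best possible. We have not determined the best constants in place of $\pi/2-1$ and $2$.

# Supplementary Material

## Appendix A. Deferred Proofs

In A.2–A.4, let $d=\operatorname{rank}\Lambda_1$ and write $\Lambda_1=U\Lambda U^\top$, where $U^\top U=I_d$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$. By (6), $\sum_i\lambda_i=r_1$ and $U^\top CU=\|C\|_\infty I_d$.

### A.1. Proof of Lemma 1

Let $\phi\in\Phi$ have finite worst-case regret $\overline V$. Conditioning on $\mu$ gives $\mathbb E[\mathcal R(\phi(w),w)]\le\overline V$, so $\phi(w)$ is square integrable. Block $t$ of $\phi(w)-K^\star w$ is a function of $H_tw$, and is therefore orthogonal to $M_t\zeta$. Hence

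$$\mathbb E\big[(\phi(w)-K^ow)^\top M\zeta\big]=\mathbb E[w^\top C\zeta]=\operatorname{Tr}(C\Gamma)=V_{\rm aff}.$$

Since $M^\top D^{-1}M=C$, the Cauchy–Schwarz inequality gives $V_{\rm aff}^2\le\overline V\,\mathbb E[\zeta^\top C\zeta]$. Take the infimum over $\phi$. If $\zeta=w$, then $\mathbb E[\zeta^\top C\zeta]=V_{\rm aff}$, which proves the last claim. ∎

### A.2. Proof of Theorem 2

In each case we construct a pair $(\mu,w)$ to which Lemma 1 applies with $\zeta=w$.

*Proof under condition 1.* Let $g\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,\Lambda_2-(\pi/2-1)\Lambda_1)$ be independent. Let $s$ be the vector of signs of $g$, and define

$$\mu=U\Lambda^{1/2}s,\qquad w=\sqrt{\pi/2}\;U\Lambda^{1/2}g+z.$$

Then $\|\mu\|^2=r_1$, and $\mu$ determines $s$. We use the half-normal identities familiar from sign rounding (cf. Nesterov, 1998):

$$\mathbb E[g\mid s]=\sqrt{2/\pi}\,s,\qquad \operatorname{cov}(g\mid s)=(1-2/\pi)I_d.$$

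They give $\mathbb E[w\mid\mu]=\mu$ and $\operatorname{cov}(w\mid\mu)=\Lambda_2$, so every conditional law belongs to $\mathcal P$. Unconditionally, $w\sim\mathcal N(0,\Gamma)$. By (5), the centered jointly Gaussian vectors $M_tw$ and $H_tw$ are uncorrelated, hence independent. Thus (7) holds.

*Proof under condition 2.*

**(Step 1) Innovation coordinates.** Write $\Gamma=LL^\top$, where $L\in\mathbb R^{n\times k}$ has full column rank. The row spaces of the matrices $H_tL$ are nested. After multiplying $L$ on the right by an orthogonal matrix, we may assume that the row space of $H_tL$ is spanned by the first $k_t$ coordinate vectors, for every $t$. By (5), the first $k_t$ columns of $M_tL$ then vanish.

It follows that $\zeta=w=L\epsilon$ satisfies (7) whenever $\epsilon_1,\dots,\epsilon_k$ are martingale differences of unit variance. Write $\Lambda_1=aa^\top$. Since $aa^\top\preceq LL^\top$, we have $a=Lb$ for some $b$ with $\|b\|\le1$.

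**(Step 2) A two-valued martingale.** Put $s_j=(b_1^2+\dots+b_j^2)^{1/2}$ for $j\le k$, and $s_{k+1}=1$. Define a Markov chain by $Z_0=0$ and

$$\mathbb P(Z_j=\pm s_j\mid Z_{j-1})=\tfrac12\big(1\pm Z_{j-1}/s_j\big),\qquad j=1,\dots,k+1,$$

with $Z_j=0$ if $s_j=0$. These are probabilities because $s_{j-1}\le s_j$. The chain is a martingale, and $\mathbb E[(Z_j-Z_{j-1})^2]=b_j^2$ for $j\le k$.

If $b_j\neq0$, set $\epsilon_j=(Z_j-Z_{j-1})/b_j$. Otherwise, let $\epsilon_j$ be an independent uniform sign. The $\epsilon_j$ are martingale differences of unit variance, and the sign $S=Z_{k+1}$ satisfies $\mathbb E[S\epsilon]=b$.

**(Step 3) Conditional moments.** Let $w=L\epsilon$ and $\mu=Sa$. The pairs $(S,w)$ and $(-S,-w)$ have the same law. Therefore

$$\mathbb E[w\mid S]=S\,\mathbb E[Sw]=Sa,\qquad \mathbb E[ww^\top\mid S]=\mathbb E[ww^\top]=\Gamma.$$

Given $\mu$, the vector $w$ thus has mean $\mu$, with $\|\mu\|^2=r_1$, and covariance $\Gamma-aa^\top=\Lambda_2$. Its conditional law belongs to $\mathcal P$. ∎

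### A.3. Proof of Corollary 3

If $r_1=0$, then $\Lambda_1=0$ and Theorem 2 applies. Otherwise, it suffices to find a dual solution with

$$\Lambda_2\succeq\widehat\Sigma+(c_pr_2/r_1)\Lambda_1. \tag{9}$$

Indeed, $\Lambda_1\preceq r_1I$, so (8) and (9) imply condition 1 of Theorem 2. Start from any dual solution, and note that the objective in (4) is nondecreasing in $\Lambda_1+\Lambda_2$.

*Case $p=\infty$.* Replace $\Lambda_2$ by the larger feasible matrix $\widehat\Sigma+r_2I$. Then (9) holds.

*Case $p=1$.* Let $W$ be the sum of $\Lambda_1$ and the positive part of $\Lambda_2-\widehat\Sigma$. Then $\operatorname{Tr}W\le r_1+r_2$ and $\widehat\Sigma+W\succeq\Gamma$. Hence

$$\Big(\frac{r_1}{r_1+r_2}W,\ \ \widehat\Sigma+\frac{r_2}{r_1+r_2}W\Big)$$

is a dual solution, and it satisfies (9).

*Case $1<p<\infty$.* The matrix $\Lambda_2$ maximizes $\operatorname{Tr}(C\Sigma)$ over $\mathcal S$. By Hölder's inequality and strict convexity of the Schatten $p$-norm, $\Lambda_2=\widehat\Sigma+r_2(C/\|C\|_q)^{q-1}$. Since $\operatorname{rank}C\le m$, we have $\|C\|_q\le m^{1/q}\|C\|_\infty$. So $\Lambda_2\succeq\widehat\Sigma+r_2m^{-1/p}\Pi$, where $\Pi$ projects onto the leading eigenspace of $C$. Finally, $\Lambda_1\preceq r_1\Pi$ by (6), which gives (9). ∎

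### A.4. Proof of Theorem 4

By Theorem 2, we may assume $d\ge2$. Fix $N=\operatorname{diag}(\nu_1,\dots,\nu_d)\succeq0$, and let $\gamma(\theta)=\exp(-\theta^\top N\theta/2)$. Let $\mathsf B=\{\theta\in\mathbb R^d:\|\theta\|^2\le r_1\}$ and $\mathsf S=\partial\mathsf B$. Write $\mathbb E_{\mathsf B}$ and $\mathbb E_{\mathsf S}$ for expectation under the probability measures on these sets whose densities, with respect to volume and surface measure, are proportional to $\gamma$. Put

$$\kappa=\frac{\int_{\mathsf S}\gamma}{\sqrt{r_1}\int_{\mathsf B}\gamma},\qquad \alpha_i=\kappa\,\mathbb E_{\mathsf S}[\theta_i^2].$$

For every $C^1$ function $h$, the divergence theorem gives

$$\mathbb E_{\mathsf B}[\nabla h]=\mathbb E_{\mathsf B}[h\,N\theta]+\kappa\,\mathbb E_{\mathsf S}[h\,\theta]. \tag{10}$$

Taking $h=\theta_i$ shows that $\nu_i\mathbb E_{\mathsf B}[\theta_i^2]=1-\alpha_i$. In particular, $0<\alpha_i\le1$.

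**Lemma 6.** For every $\tau\in(0,1)$,

$$V_{\rm aff}\le\Big(\omega\max_i\chi_i+\frac{1-\omega}{\tau}\Big)V,\qquad\text{where}\quad \chi_i=\alpha_i\frac{\kappa\lambda_i}{1-\tau}+(1-\alpha_i)\frac{\nu_i\lambda_i}{\tau}.$$

*Proof.* Draw $z\sim\mathcal N(0,\Lambda_2)$. Independently of $z$, draw $\theta$ and define $\zeta$ as follows.

- With probability $\tau$, draw $\theta$ from the measure on $\mathsf B$ and set $\zeta=(U\Lambda N\theta+z)/\tau$.
- Otherwise, draw $\theta$ from the measure on $\mathsf S$ and set $\zeta=\kappa U\Lambda\theta/(1-\tau)$.

Let $\mu=U\theta$ and $w=\mu+z$. The conditional law of $w$ given $\mu$ is $\mathcal N(\mu,\Lambda_2)\in\mathcal P$.

Let $h:\mathbb R^n\to\mathbb R$ be $C^1$ with bounded gradient. Applying (10) in $\theta$ and Gaussian integration by parts in $z$ gives

$$\mathbb E[\zeta\,h(w)]=(U\Lambda U^\top+\Lambda_2)\,\mathbb E_z\mathbb E_{\mathsf B}[\nabla h(U\theta+z)].$$

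The matrix in parentheses is $\Gamma$. Linear functions $h$ yield $\mathbb E[\zeta w^\top]=\Gamma$. For $h(w)=h_0(H_tw)$, equation (5) yields $\mathbb E[M_t\zeta\,h_0(H_tw)]=0$. This holds for all smooth compactly supported $h_0$, so $\mathbb E[M_t\zeta\mid H_tw]=0$. Thus (7) holds.

Using $U^\top CU=\|C\|_\infty I_d$, we compute

$$\mathbb E[\zeta^\top C\zeta]=\|C\|_\infty\sum_i\lambda_i^2\Big(\frac{\nu_i^2\,\mathbb E_{\mathsf B}[\theta_i^2]}{\tau}+\frac{\kappa^2\,\mathbb E_{\mathsf S}[\theta_i^2]}{1-\tau}\Big)+\frac{\operatorname{Tr}(C\Lambda_2)}{\tau}.$$

The sum equals $\sum_i\lambda_i\chi_i\le r_1\max_i\chi_i$. Also, $r_1\|C\|_\infty=\omega V_{\rm aff}$ and $\operatorname{Tr}(C\Lambda_2)=(1-\omega)V_{\rm aff}$. Lemma 1 completes the proof. ∎

We also need two estimates for the modified Bessel functions $I_j$. The second is a classical ratio bound (Amos, 1974). We prove both for completeness.

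**Lemma 7.** Let $\rho(u)=I_1(u)/I_0(u)$ and $\psi_\pm(u)=2u(1\pm\rho(u))$. For all $u\ge0$,

$$\psi_-(u)\le1.26\qquad\text{and}\qquad \psi_-(u)\le\frac{2\psi_+(u)}{2+\psi_+(u)}.$$

*Proof.* Both claims are trivial at $u=0$, so let $u>0$. Comparing power series gives $I_2\le uI_1/4$. Together with $I_0=I_2+2I_1/u$, this yields $\rho\ge4u/(8+u^2)$. Hence

$$\psi_-(u)\le2u-\frac{8u^2}{8+u^2}.$$

The right side is nondecreasing, because $(8+u^2)^2\ge64u$. It is less than $1.25$ at $u=1.53$.

The identity $\rho'=1-\rho/u-\rho^2$ gives $\psi_-'=2-2\psi_-+\psi_-^2/(2u)$. At a first point where $\psi_-=1.26$, we would have $\psi_-'\ge0$, and so $u\le1.26^2/1.04<1.53$. This contradicts the preceding bound and proves the first claim.

If $u\ge2$, then $\psi_+=4u-\psi_-\ge6$, so $2\psi_+/(2+\psi_+)\ge3/2>\psi_-$. If $u<2$, we use that the second claim is equivalent to $u\rho^2+2\rho-u\ge0$. The lower bound on $\rho$ gives

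$$u\rho^2+2\rho-u\ \ge\ \frac{u^3(8-u^2)}{(8+u^2)^2}\ \ge\ 0.\qquad∎$$

*Proof of the bound $(3+\omega)/2$.*

**(Step 1) Choice of the prior.** We choose the measure on $\mathsf S$, which is a Bingham distribution (Bingham, 1974), so that $\mathbb E_{\mathsf S}[\theta_i^2]=\lambda_i$ for all $i$. Consider the convex function

$$\Psi(a)=\int_{\mathsf S}\exp\Big(\tfrac12\sum_ia_i(\lambda_i-\theta_i^2)\Big),\qquad a\in\mathbb R^d.$$

It is unchanged when a constant is added to all the $a_i$. If the $a_i$ are not all equal and $a_j$ is the smallest, the exponent is positive near the points with $\theta_j^2=r_1$. So $\Psi$ tends to infinity along every ray from the origin in the hyperplane $\sum_ia_i=0$, and it has a global minimizer.

Shift this minimizer and relabel the coordinates so that $0=a_1\le a_i$ for all $i$. Set $\nu_i=\eta+a_i$ with $\eta\ge0$. The equation $\nabla\Psi(a)=0$ gives $\mathbb E_{\mathsf S}[\theta_i^2]=\lambda_i$ for every $\eta$. Hence $\alpha_i=\kappa\lambda_i$.

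The number $\kappa$ is continuous in $\eta$ and lies in $(0,1/\lambda_1]$. By the intermediate value theorem, we can choose $\eta$ with $\eta=4\kappa/3$. Taking $\tau=2/3$, we obtain

$$\chi_i=\chi(\alpha_i,\,a_i\lambda_i),\qquad\text{where}\quad \chi(\alpha,e)=\alpha^2+2\alpha+\tfrac32e(1-\alpha).$$

By Lemma 6, it remains to show that $\chi_i\le2$ for all $i$.

**(Step 2) The first coordinate.** Apply the first component of (10) to $h=\theta_1$, $\theta_1^3$, and $\theta_1^5$, and discard the nonnegative term in $\mathbb E_{\mathsf B}[\theta_1^6]$. With Jensen's inequality, this gives

$$1\ \ge\ \alpha_1+\frac{\eta\kappa}{3}\mathbb E_{\mathsf S}[\theta_1^4]+\frac{\eta^2\kappa}{15}\mathbb E_{\mathsf S}[\theta_1^6]\ \ge\ \alpha_1+\frac49\alpha_1^2+\frac{16}{135}\alpha_1^3.$$

The last polynomial exceeds $1.01$ at $0.73$. Hence $\alpha_1\le0.73$.

**(Step 3) The other coordinates.** Fix $i$, and put $s=\lambda_i/\lambda_1$. We claim that

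$$\alpha_i\le0.73\,s,\qquad 0\le a_i\lambda_i\le\min\{1.26,\ 2(1-s)\}. \tag{11}$$

The first inequality follows from $\alpha_i=s\alpha_1$. If $a_i=0$, then $s=1$ by symmetry, and the rest is trivial.

Suppose that $a_i>0$. Under the measure on $\mathsf S$, condition on all coordinates other than $\theta_1$ and $\theta_i$. Then $(\theta_1,\theta_i)=\ell(\cos\varphi,\sin\varphi)$ with $\ell$ fixed. The angle $\varphi$ has density proportional to $e^{u\cos2\varphi}$, where $u=a_i\ell^2/4$. The conditional means of $a_i\theta_1^2$ and $a_i\theta_i^2$ are therefore $\psi_+(u)$ and $\psi_-(u)$. Lemma 7 and the concavity of $y\mapsto2y/(2+y)$ give

$$a_i\lambda_i\le1.26,\qquad a_i\lambda_i\le\frac{2a_i\lambda_1}{2+a_i\lambda_1}.$$

The second inequality rearranges to $a_i\lambda_i\le2(1-s)$. This proves (11), and shows in particular that $s\le1$.

**(Step 4) Conclusion.** The function $\chi$ is nondecreasing in each argument on $[0,1]\times[0,1.26]$. If $s\le0.37$, then $\chi_i\le\chi(0.2701,\,1.26)<1.993$.

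If $0.37\le s\le1$, then $\chi_i\le\chi(0.73s,\,2-2s)$, which is a convex quadratic in $s$. Its endpoint values are $\chi(0.2701,\,1.26)$ and $\chi(0.73,\,0)=1.9929$. So $\chi_i<2$ in both cases.

*Proof of the bound $1+\sqrt{8\varrho}$.* We now know that $V>0$. Write $V_{\rm aff}/V=1+2\delta$, and assume $\delta>0$. For $g\sim\mathcal N(0,I_d)$, let

$$X=\frac1{r_1}\sum_i\lambda_ig_i^2,\qquad Y=1-\omega+\omega X.$$

Both variables are nonnegative and have mean one. Denote their distribution functions by $F_X$ and $F_Y$.

For $\beta>0$, take $N=\beta\Lambda^{-1}$. As a function of $r$, the integral of $\gamma$ over $\{\|\theta\|^2\le r\}$ is proportional to $F_X(\beta r/r_1)$. Differentiating at $r=r_1$ gives $\kappa=(2\beta/r_1)(\log F_X)'(\beta)$.

Choose $\tau$ so that $1/\tau=1+\kappa\|\Lambda_1\|_\infty/\beta$. Then $\kappa\lambda_i/(1-\tau)\le\beta/\tau$, and so $\chi_i\le\beta/\tau$. With $y=1-\omega+\omega\beta$, Lemma 6 becomes

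$$1+2\delta\ \le\ y\,\big(1+2\varrho\,(\log F_Y)'(y)\big)\qquad\text{for all }y>1-\omega.$$

Put $b=1+\delta$ and $k=\delta/(2\varrho)$. For $1-\omega<y\le b$, we obtain $(\log F_Y)'(y)\ge k/y$. Integrating from $y$ to $b$ gives $F_Y(y)\le(y/b)^k$. This bound also holds on $[0,1-\omega]$, where $F_Y=0$. Consequently,

$$1=\mathbb E[Y]\ \ge\ \int_0^b\big(1-(y/b)^k\big)\,dy=\frac{kb}{k+1}.$$

Thus $k\delta\le1$, which means $2\delta\le\sqrt{8\varrho}$. ∎

### A.5. Proof of Theorem 5

Here $w=(x_0,w_0,w_1)$, $D=2I$, and $\mathcal R(u,w)=\frac12(2u_0+w_0)^2+\frac12(2u_1+w_1)^2$.

**(Step 1) The affine value.** The vectors $\xi_1=(1,1,0)$ and $\xi_2=(1,-1,\sqrt2)$ are orthogonal, with $\xi_1^\top v=4$ and $\xi_2^\top v=12$. Define $\bar K\in\mathcal L$ by

$$\bar Kw=\Big(\frac{x_0}{2},\ \frac{x_0-w_0}{2\sqrt2}\Big).$$

Put $\bar M=D(\bar K-K^o)$, so that $\bar Mw=(\xi_1^\top w,\ \xi_2^\top w/\sqrt2)$. The matrix $\bar C=C(\bar K)$ is the orthogonal projection onto the span of $\xi_1$ and $\xi_2$, and $v^\top\bar Cv=44$. Let

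$$\bar\Lambda=8\xi_1\xi_1^\top-6(\xi_1\xi_2^\top+\xi_2\xi_1^\top)+9\xi_2\xi_2^\top,\qquad \bar\Gamma=\bar\Lambda+vv^\top.$$

Then $\bar\Lambda\succeq0$ and $\operatorname{Tr}\bar\Lambda=52$. Direct calculation gives

$$\bar\Gamma\xi_1=(0,\,48,\,24\sqrt2),\qquad \bar\Gamma\xi_2=(0,\,0,\,144\sqrt2).$$

So $\bar M_t\bar\Gamma H_t^\top=0$ for $t=0,1$, and $\bar K$ minimizes $\operatorname{Tr}(\bar\Gamma C(K))$ over $\mathcal L$. The minimum is $52+44=96$. Since $\widehat\Sigma\succeq vv^\top$, equation (4) gives $V_{\rm aff}\ge96$.

**(Step 2) No worst-case mixture makes the residuals unpredictable.** The worst-case means for $\bar K$ form the circle

$$\mathcal E=\{\alpha\xi_1+\beta\xi_2:\ \alpha^2+2\beta^2=26\}.$$

Let $\mathcal M$ be the set of laws of $(\mu,z)$ on $\mathcal E\times\mathbb R$ with $\mathbb E[z\mid\mu]=0$ and $\mathbb E[z^2\mid\mu]\le1$. Write $\mu=\alpha\xi_1+\beta\xi_2$ and $w=\mu+zv$. Then

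$$x_0=\alpha+\beta-z,\qquad w_0=\alpha-\beta+5z,\qquad \bar Mw=\big(2(\alpha+2z),\ 2\sqrt2(\beta+3z)\big).$$

We claim that no law in $\mathcal M$ satisfies both

$$\mathbb E[\alpha+2z\mid x_0]=0\qquad\text{and}\qquad\mathbb E[\beta+3z\mid x_0,w_0]=0. \tag{12}$$

Suppose that one does. The variables $Y:=3\alpha+2\beta=(5x_0+w_0)/2$ and $\beta-3z=3x_0-Y$ are functions of $(x_0,w_0)$. The variable $Y$ is also a function of $\mu$. By the second identity in (12), both $\beta+3z$ and $(\beta+3z)(\beta-3z)$ have conditional mean zero given $Y$. Hence

$$\mathbb E[\beta\mid Y]=0,\qquad \mathbb E[\beta^2\mid Y]=9\,\mathbb E[z^2\mid Y]\le9.$$

The equation of the circle reads

$$Y^2-4Y\beta+22\beta^2=234. \tag{13}$$

Conditioning on $Y$ gives $Y^2\ge36$ almost surely. If $Y(Y+2\beta)\le0$, the left side of (13) would be at least $(1+2+\frac{11}2)Y^2\ge306$. Therefore $Y(Y+2\beta)>0$ almost surely.

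Now $3x_0=Y+2\beta-(\beta+3z)$, so $3x_0=\mathbb E[Y+2\beta\mid x_0,w_0]$. It follows that $Yx_0>0$. Thus $S=\operatorname{sgn}Y$ is a function of $x_0$, and

$$3\,\mathbb E[Sx_0]=\mathbb E[S(Y+2\beta)]=\mathbb E|Y|.$$

Since $\alpha+2z=Y-2x_0$, the first identity in (12) yields

$$0=\mathbb E[S(Y-2x_0)]=\tfrac13\,\mathbb E|Y|\ge2.$$

This contradiction proves the claim.

**(Step 3) A common descent direction.** The constraints defining $\mathcal M$ can be written as $\mathbb E[z\,h(\mu)]=0$ and $\mathbb E[(z^2-1)h(\mu)]\le0$ for all continuous $h\ge0$. The bound $\mathbb E[z^2]\le1$ gives tightness, and makes the expectation of any continuous function of linear growth weakly continuous. The functionals in the inequality constraints are weakly lower semicontinuous. So $\mathcal M$ is convex and weakly compact.

Let $\mathcal D$ be the convex set of causal policies whose two components are 1-Lipschitz and bounded in absolute value by one. By Step 2, $\sup_{\delta\in\mathcal D}\mathbb E[\delta(w)^\top\bar Mw]>0$ for each law in $\mathcal M$. This supremum is lower semicontinuous in the law, so its minimum over $\mathcal M$ is positive. The expectation is bilinear and separately continuous in $\delta$ (for the supremum norm) and in the law. Sion's theorem therefore provides $\delta\in\mathcal D$ and $a>0$ such that

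$$\mathbb E[\delta(w)^\top\bar Mw]\ge2a\qquad\text{for every law in }\mathcal M. \tag{14}$$

**(Step 4) A better policy.** Now let $w=\mu+zv$, where $\mu$ is deterministic with $\|\mu\|^2\le52$, and where $\mathbb E[z]=0$ and $\mathbb E[z^2]\le1$. Uniformly in the law of $z$, the expectation in (14) is Lipschitz in $\mu$ and bounded in absolute value by a constant $c$. It is at least $2a$ for $\mu\in\mathcal E$. Since $\mathcal E$ is the set of maximizers of $\mu^\top\bar C\mu$ on the ball, there is $b>0$ such that the expectation is at least $a$ whenever $\mu^\top\bar C\mu\ge52-b$.

For $\tau>0$, the causal policy $\phi(w)=\bar Kw-\tau\delta(w)$ satisfies

$$\begin{aligned}\mathbb E[\mathcal R(\phi(w),w)]&\le\mu^\top\bar C\mu+44-2\tau\,\mathbb E[\delta(w)^\top\bar Mw]+4\tau^2\\&\le96-\min\{2a\tau,\ b-2c\tau\}+4\tau^2=:V'.\end{aligned}$$

Fix $\tau$ small enough that $V'<96$.

**(Step 5) The full ambiguity set.** Let $w\sim P\in\mathcal P$ have mean $\mu$. Its covariance satisfies $\Sigma\preceq vv^\top+2\varepsilon I$. Write $w-\mu=z'v+w^\perp$ with $w^\perp\perp v$. Then

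$$\mathbb E[z'^2]\le1+2\varepsilon/\|v\|^2,\qquad \mathbb E\|w^\perp\|^2\le4\varepsilon.$$

The variable $z=z'(1+2\varepsilon/\|v\|^2)^{-1/2}$ meets the conditions of Step 4, and $\mathbb E\|w-\mu-zv\|^2\le6\varepsilon$. The function $w\mapsto\mathcal R(\phi(w),w)^{1/2}$ has a Lipschitz constant $\ell$ that does not depend on $\varepsilon$ or $p$. By Minkowski's inequality,

$$V\ \le\ \sup_{P\in\mathcal P}\mathbb E_P[\mathcal R(\phi(w),w)]\ \le\ \big(\sqrt{V'}+\ell\sqrt{6\varepsilon}\big)^2.$$

The right side is less than $96$ for all sufficiently small $\varepsilon$. ∎
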